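# A Tight Trade-off between Regret, Communication and Robustness in Cooperative Bandits with Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $V$ agents who play a common $K$-armed stochastic bandit while an adaptive adversary corrupts their rewards by a total amount $C$. Known algorithms with near-optimal uncorrupted regret either exchange $\widetilde O(K)$ bits and pay $VC$ extra regret, or pay only $C$ and exchange at least $KV$ bits. Liu, Li and Li (2021) asked whether one algorithm can have both advantages. We prove that none can, and we determine the whole trade-off. Up to logarithmic factors, regret $\rho K/\Delta_{\min}+\alpha C$ is attainable with $B$ broadcast bits if and only if
$$\alpha\cdot\rho\cdot(1+B/K)\gtrsim V .$$
The lower bound covers all interactive protocols, and the matching algorithms do not know $C$. When $C$ is known, the minimax regret over $T$ rounds is
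$$\widetilde\Theta\Big(\sqrt{KVT}+C+\Big(\frac{KV^2TC}{1+B/K}\Big)^{1/3}\Big).$$
The obstruction comes from adaptivity: against an oblivious adversary, $\widetilde O(K)$ bits give near-optimal regret with an additive $O(C)$ term.

## 1 Introduction

Agents facing the same multi-armed bandit can share the cost of exploration, and with honest feedback this takes little communication. Each agent examines a few arms and tells the others about the good ones [12, 19]. In recommendation and routing, however, part of the feedback may be forged. Dividing the arms is then risky, since an attacker can hide an arm from everybody by misleading the one agent responsible for it.

Liu, Li and Li [15] introduced a model for this situation and set three goals: the regret of a centralized learner, little communication, and robustness to corruption. Their algorithm transmits $O(K\log T)$ numbers and has a stated regret of $O(VC)+\widetilde O(K/\Delta_{\min})$. Their lower bound has only $C$ in place of $VC$, and they asked whether this gap can be closed with efficient communication. Later algorithms remove the factor $V$ by having every agent report on every arm [10, 13, 14]. They send few messages, but the number of bits grows by the same factor $V$.

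This paper shows that the factor $V$ cannot be eliminated. It can be divided in any proportion among regret, communication and sensitivity to corruption, but the product of the three losses is always at least about $V$.

### 1.1 Problem Setting

We use the model of [15]. There are $K\ge2$ arms with means $\mu_i$, $V\le K$ agents, and $T\ge2$ rounds. Round $t$ proceeds as follows.

- The agents communicate.
- Independent rewards $r^S_{v,i}(t)\in[0,1]$ are drawn from the arms' distributions, one for each agent $v$ and arm $i$.
- The adversary sees these rewards and the whole past. It replaces each vector $r^S_v(t)$ by some $r_v(t)\in[0,1]^K$.
- Each agent $v$ picks an arm $i_v(t)$, possibly using fresh coins, and observes $r_{v,i_v(t)}(t)$.

Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Let $\Delta_{\min}$ be the smallest positive gap, and put $H=\sum_{i:\Delta_i>0}1/\Delta_i\le K/\Delta_{\min}$. The regret and the corruption level are
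$$R_T=\sum_{t,v}\Delta_{i_v(t)},\qquad C=\sum_{t,v}c_v(t),\quad\text{where } c_v(t)=\|r_v(t)-r_v^S(t)\|_\infty .$$
An adversary has *budget* $C$ if its corruption level never exceeds the number $C$. It is *oblivious* if the array $(r^S,r)$ is independent of the agents' coins. Adversaries are adaptive unless we say otherwise.

Communication in a round consists of finitely many passes. In each pass, agents $1,\dots,V$ in turn either broadcast a nonempty binary string or stay silent. The exchange ends after a silent pass. The cost is the total number of bits broadcast, so timing, silence and the sender's identity are free. Section 5.3 treats point-to-point messages. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log(KVT)$.

### 1.2 Related Work

**Multi-agent bandits.** Without corruption, Wang et al. [19] attain near-centralized regret by exchanging $\widetilde O(V)$ numbers. For adversarial rewards, the algorithms of [7, 17] benefit from cooperation by communicating in every round.

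**Bandits with corruption.** The single-agent model is due to Lykouris et al. [16]. Gupta et al. [11] obtained regret $O(KC)+\widetilde O(H)$, and Tsallis-INF [20] has expected regret $O(C+H\log T)$ when the best arm is unique. For several agents, Ghaffari et al. [10] state the bound $O(C)+\widetilde O(K/\Delta_{\min})$. Hu and Chen [13] sharpen the leading stochastic term to $H\log^2T$, keeping an additive $\widetilde O(K/\Delta_{\min})$ term. Hu et al. [14] treat networks and Byzantine agents. In all three works, each agent sends $K$ statistics per epoch.

Shi [18] compares three message formats, with broadcasts in every round, and reports a factor-$V$ amplification of corruption for one way of pooling raw samples. We know of no earlier lower bound in this model that relates bits to corruption for arbitrary algorithms.

**Estimation with limited communication.** Our information argument follows work on the hide-and-seek problem [21], on data processing under bounded likelihood ratios [9], and on interactive sparse mean estimation [5]. In one-shot estimation, restrictions on messages are known to increase the damage done by manipulated users [1, 8]. Bandit agents can escape the hide-and-seek bound because they choose what to sample. The new ingredient in our lower bound is a cheap adaptive attack that removes this advantage.

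### 1.3 Contributions

- We prove that regret $\rho K/\Delta_{\min}+\alpha C$ with $B$ bits forces $\alpha\rho(1+B/K)=\widetilde\Omega(V)$ (Theorem 1). This answers the question of [15] negatively. Their term $VC$ is optimal for their communication cost, and the $\widetilde O(KV)$ bits of [10, 13] are necessary for an additive $O(C)$ term.
- We give algorithms, agnostic to $C$, that attain every point of this trade-off (Theorems 2 and 3, Corollary 4). With $\widetilde O(K)$ bits or more, the guarantee holds with high probability and with $H$ in place of $K/\Delta_{\min}$.
- We separate oblivious from adaptive corruption by a factor $\widetilde\Omega(V)$ (Remark 2). We also find the minimax regret for known $C$ (Theorem 5), and show that $\widetilde O(K)$ bits give at most a polylogarithmic benefit in the fully adversarial setting (Theorem 6).

## 2 Lower Bound

For a communication budget $B\ge0$, define
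$$b=1+\frac{(B+1)\ln(5VT)}{K}=\widetilde\Theta(1+B/K).$$
All our lower bounds allow unlimited shared randomness. Constants are not optimized.

**Theorem 1 (Lower bound).** *Let $K\ge128$ and $\alpha,\rho\ge1$. Consider an algorithm that sends at most $B$ bits in expectation on uncorrupted instances.*

*(i) Let $0<\Delta\le1/(256\sqrt b)$. Suppose that $\mathbb E[R_T]\le\rho K/\Delta$ on the uncorrupted Bernoulli instance with means $(\frac12+\Delta,\frac12,\dots,\frac12)$. Then for every $C\ge8\Delta V$ there are an instance with $\Delta_{\min}=\Delta$ and an adversary with budget $C$ such that, with probability at least $1/4$,*
$$R_T\ge\min\Big\{\frac{\Delta VT}{2},\ 2^{-27}\,\frac{V}{\rho b}\,C\Big\}.$$

*(ii) Let $T\ge K$. If $\mathbb E[R_T]\le\rho K/\Delta_{\min}+\alpha C$ for all instances, all $C\ge0$ and all adversaries with budget $C$, then $\alpha\rho b\ge2^{-29}V$.*

The attack works as follows. The adversary tracks how much evidence each agent has collected about the best arm. When an agent's likelihood ratio has moved from $1$ by about $1/\sqrt b$, the adversary makes that arm look ordinary to that agent from then on.

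Each agent is left with weak evidence, and $B$ bits spread over $K$ candidate arms are too few to combine it. Meanwhile, an algorithm with regret $\rho K/\Delta$ explores so little that only $O(\rho b)$ agents reach the threshold. The adversary pays for those agents alone, while all $V$ agents suffer.

**Remark 1.** The theorem restricts communication only in uncorrupted runs. It therefore covers algorithms that may communicate without limit once they detect an attack. The adversary does not need to read any message.

## 3 Our Algorithms

Algorithm 1 takes positive integers $\alpha,s$ with $\alpha s\le V$. Put
$$n=\alpha s,\qquad\rho=\lfloor V/n\rfloor .$$
The agents form $\rho$ *complete teams* of size $n$, whose members occupy the seats $\mathbb Z_\alpha\times[s]$. Any remaining agents take distinct seats in one incomplete team. Agent 1 is the leader. Set
$$L=\lceil\log_2(2T)\rceil,\qquad \ell_\tau=2^{\tau-1},\qquad \beta_\tau=\frac{256}{\sqrt{n\ell_\tau}},\qquad Q=KVT .$$
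For a confidence parameter $\delta\in(0,1)$, let $J$ be the least odd integer that is at least $18\ln(2KL/\delta)$.

> **Algorithm 1: Exploration with randomly audited teams**
>
> Set the *widths* $w_i(1)=\beta_1\sqrt K$. For epochs $\tau=1,2,\dots$, until round $T$:
>
> 1. Let $p$ be the distribution with $p_i\propto\lceil Q\beta_\tau^2/w_i(\tau)^2\rceil$.
> 2. Lay out consecutive intervals $I_i$ of lengths $p_i$ on $[0,1)$. For $h=0,\dots,\alpha-1$, put $q_h(i)=\alpha\,\big|I_i\cap[\frac h\alpha,\frac{h+1}\alpha)\big|$.
> 3. Run $J$ trials, each as follows.
>    - The leader announces a uniform shift $\sigma\in\mathbb Z_\alpha$.
>    - For $\ell_\tau$ rounds, each agent in a seat $(h,\cdot)$ draws arms independently from $q_{h+\sigma}$.
>    - The leader then draws a uniform complete team to audit. For every arm in its support, each member broadcasts its observed reward sum, rounded down to a multiple of $1/V$.
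>    - If the reports on arm $i$ add up to $S_i$, the trial estimate is $\min\{1,S_i/(n\ell_\tau p_i)\}$.
> 4. Let $\hat\mu_i(\tau)$ be the median of the $J$ trial estimates.
> 5. Set $w_i(\tau+1)=\nu-\hat\mu_i(\tau)$, where $\nu>\max_i\hat\mu_i(\tau)$ is the unique solution of $\sum_i\beta_{\tau+1}^2/(\nu-\hat\mu_i(\tau))^2=1$.

Every agent can compute steps 1, 2, 4 and 5 from the broadcasts. The algorithm has three ingredients.

**Arm allocation.** Step 2 is McNaughton's wrap-around rule [22]. It divides probability mass evenly among the seats, so the load stays balanced however uneven $p$ becomes.

**Lemma 1.** *Each $q_h$ is a distribution, $\frac1\alpha\sum_hq_h=p$, and $q_h(i)\le\alpha p_i$. The supports of the $q_h$ have total size at most $2K$. Moreover,*
$$\frac{\beta_\tau^2}{2w_i(\tau)^2}\le p_i\le\frac{\beta_\tau^2}{w_i(\tau)^2}+\frac1Q .$$

**Random audits.** The reporting team is chosen after the rewards have been corrupted. The other teams add to the regret but send nothing. Their purpose is to force the adversary to spread its budget over all $\rho$ teams.

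**Width update.** Step 5 applies the normalization of Tsallis-INF [3, 20] to one epoch's estimates. Unlike the rule in [13], it gives no leftover mass to an empirical best arm. This is why no $K/\Delta_{\min}$ term appears.

Algorithm 1 sends at least $K$ bits per trial. For smaller budgets we take $s=1$ and keep the estimates private. Split the arms into $\alpha$ nonempty blocks of size at most $k=\lceil K/\alpha\rceil$. In every team, the agent in seat $h$ owns block $h$. Put $\lambda=2^{14}\lceil\ln(3KV^2T^2)\rceil$ and $\epsilon_\tau=2^{1-\tau}$. The gap update below is adapted from [11].

> **Algorithm 2: Audits with polylogarithmic communication**
>
> Set $w_{v,i}=1$ for each arm $i$ owned by $v$, and call arm 1 the *incumbent*. For $\tau=1,2,\dots$, until round $T$:
>
> 1. Play $D_\tau=\lambda k/\epsilon_\tau^2$ rounds. In each, agent $v$ *probes* its arm $i$ with probability $\epsilon_\tau^2/(kw_{v,i}^2)$, and pulls the incumbent with the remaining probability.
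> 2. Let $\hat\mu_{v,i}$ be the reward sum of these probes times $w_{v,i}^2/\lambda$, clipped at $1$. Its *score* is $\hat\mu_{v,i}-w_{v,i}/32$, rounded down to a multiple of $\epsilon_\tau/32$.
> 3. The leader draws a uniform complete team. By binary search, that team announces its largest score $\nu$ and an arm attaining it. This arm becomes the incumbent.
> 4. Every agent sets $w_{v,i}\leftarrow\max\{\epsilon_{\tau+1},\,\nu-\hat\mu_{v,i}\}$.

During epoch $\tau$ we have $\epsilon_\tau\le w_{v,i}\le1$, so step 1 is well defined.

## 4 Regret and Communication Analysis

**Theorem 2 (Upper bound).** *Algorithm 1 always sends $O(sKJL\log(KVT))$ bits. With probability at least $1-\delta$,*
$$R_T=O\Big(\alpha C+\min\big\{\rho HJL,\ \sqrt{\rho JKVT}\big\}\Big).$$
*Against an oblivious adversary, the same bound holds with $C$ in place of $\alpha C$.*

**Theorem 3.** *Algorithm 2 always sends $O(\log^2(KVT))$ bits. With $\rho=\lfloor V/\alpha\rfloor$,*
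$$\mathbb E[R_T]=O\Big(\alpha\,\mathbb E[C]+\min\Big\{\frac{\rho\lambda KL}{\Delta_{\min}},\ \sqrt{\rho\lambda KVT}\Big\}\Big).$$

Let $B_0=O(\log^2(KVT))$ denote the communication bound of Theorem 3. The two theorems give a converse to Theorem 1(ii).

**Corollary 4.** *Let $B\ge B_0$ and $\alpha,\rho\ge1$ satisfy $\alpha\rho(1+B/K)\ge V$. Then some algorithm that does not know $C$ sends at most $B$ bits and has $\mathbb E[R_T]=O(\alpha\,\mathbb E[C])+\widetilde O(\rho K/\Delta_{\min})$.*

Thus, up to logarithms, raising the budget from $B_0$ to $K$ bits does not improve this trade-off. Between $K$ and $KV$ bits, the best product $\alpha\rho$ falls in inverse proportion to $B$.

**Remark 2.** Take $s=1$ and $\alpha=V$ in Theorem 2. With $\widetilde O(K)$ bits, the regret against an oblivious adversary is $O(C)+\widetilde O(H)$. By Theorem 1, any algorithm with this communication and this uncorrupted regret has corruption coefficient $\widetilde\Omega(V)$ against an adaptive adversary.

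**Proof Sketch.** We outline the proof of Theorem 2. Put $\hat\alpha=\alpha$ for an adaptive adversary and $\hat\alpha=1$ for an oblivious one. Let $C(\tau)$ be the corruption in epoch $\tau$, and define
$$\kappa_\tau=\frac{576\,\hat\alpha\,C(\tau)}{VJ\ell_\tau}.$$
The first lemma says that corruption biases an estimate by $O(\hat\alpha)$ times the average corruption per pull.

**Lemma 2.** *With probability at least $1-\delta/2$, the following event $\mathcal E$ holds: $|\hat\mu_i(\tau)-\mu_i|\le w_i(\tau)/16+\kappa_\tau$ for every arm and every completed epoch.*

The second says that the widths track the gaps. Let $z$ be the number of optimal arms, and put
$$\theta_\tau=\beta_\tau\sqrt z,\qquad g_\tau=\min\{\beta_\tau^2H,\ \beta_\tau\sqrt K\},$$
$$y_1=2g_1,\qquad y_{\tau+1}=y_\tau/8+2\kappa_\tau+g_{\tau+1}.$$

**Lemma 3.** *On $\mathcal E$, for every arm and epoch,*
$$\tfrac12(\Delta_i+\theta_\tau)-y_\tau\le w_i(\tau)\le2(\Delta_i+\theta_\tau)+y_\tau .$$

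It follows that the average regret per pull in epoch $\tau$ is $O(y_\tau+g_\tau)$. As in [11], the effect of past corruption decays faster than the epochs grow, so each unit of corruption costs $O(\hat\alpha)$ in total. Appendices D–F give the full proofs.

## 5 Discussion

### 5.1 Known versus Unknown Corruption

Let $R^*(B,C)$ be the least worst-case expected regret, over all instances and all adversaries with budget $C$, of an algorithm that knows $C$ and sends at most $B$ bits.

**Theorem 5.** *For $T\ge K\ge128$, $B\ge B_0$ and $0\le C\le VT$,*
$$R^*(B,C)=\widetilde\Theta\Big(\sqrt{KVT}+C+\Big(\frac{KV^2TC}{1+B/K}\Big)^{1/3}\Big).$$

The last term is absorbed by the others when $B\ge KV$. With less communication, knowing $C$ can be worth a polynomial factor. Take $B=\widetilde O(K)$, $C=V\sqrt{KT}$ and $T\ge2^{16}bK\sqrt V$. Then $R^*(B,C)=\widetilde\Theta(V\sqrt{KT})$.

Now consider an algorithm with worst-case uncorrupted regret $\widetilde O(\sqrt{KVT})$. It satisfies the hypothesis of Theorem 1(i) with $\Delta=V^{1/4}\sqrt{K/T}$ and $\rho=\widetilde O(V^{3/4})$. Its regret at budget $C$ is therefore $\widetilde\Omega(V^{5/4}\sqrt{KT})$.

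### 5.2 The Adversarial Setting

Liu, Li and Li [15] also asked for an algorithm that is simultaneously optimal for stochastic, corrupted and adversarial rewards. Adversarial rewards are evaluated by
$$\overline R_T=\max_i\mathbb E\sum_{t,v}\big(r_{v,i}(t)-r_{v,i_v(t)}(t)\big).$$

**Theorem 6.** *Let $T\ge K\ge128$. If an algorithm sends at most $B$ bits in expectation when all rewards are independent fair coins, then some adaptive adversary forces $\overline R_T\ge2^{-14}V\sqrt{KT/b}$.*

Agents who never communicate already achieve $O(V\sqrt{KT})$ [3]. Hence $\widetilde O(K)$ bits give at most a polylogarithmic gain, and the centralized rate $\widetilde O(\sqrt{KVT})$ requires $1+B/K=\widetilde\Omega(V)$.

### 5.3 Point-to-Point Communication

A private message can be broadcast together with its recipient's name. Our lower bounds therefore hold for point-to-point protocols, with $B$ multiplied by $O(\log(2V))$.

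Conversely, routing through the leader implements Algorithm 1 with $\widetilde O(\rho sK)$ bits and Algorithm 2 with $\widetilde O(V)$ bits (Appendix F.1). Suppose that $B$ is at least the latter cost and that the uncorrupted regret must be $\widetilde O(K/\Delta_{\min})$. Then the best corruption coefficient is $\widetilde\Theta(1+V/(1+B/K))$ in this model as well.

### 5.4 Open Questions

Our bounds leave logarithmic gaps. For point-to-point messages, we have not determined the trade-off when $\rho$ and $B/K$ are both large. We also do not know whether Theorem 6 is tight for $B\gg K$.

## References

[1] J. Acharya, Z. Sun, H. Zhang. Robust testing and estimation under manipulation attacks. ICML, 2021.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[3] J.-Y. Audibert, S. Bubeck. Regret bounds and minimax policies under partial monitoring. JMLR, 2010.

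[4] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[5] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

[6] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.

[7] N. Cesa-Bianchi, C. Gentile, Y. Mansour. Delay and cooperation in nonstochastic bandits. JMLR, 2019.

[8] A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. IEEE S&P, 2021.

[9] J. Duchi, M. Jordan, M. Wainwright, Y. Zhang. Optimality guarantees for distributed statistical estimation. arXiv:1405.0782, 2014.

[10] F. Ghaffari, X. Wang, J. Zuo, M. Hajiesmaili. Multi-agent stochastic bandits robust to adversarial corruptions. arXiv:2411.08167, 2024.

[11] A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.

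[12] E. Hillel, Z. Karnin, T. Koren, R. Lempel, O. Somekh. Distributed exploration in multi-armed bandits. NIPS, 2013.

[13] Z. Hu, C. Chen. A near-optimal, scalable and parallelizable framework for stochastic bandits robust to adversarial corruptions and beyond. NeurIPS, 2025.

[14] Z. Hu, Y. Wang, C. Chen. Robust decentralized multi-armed bandits: from corruption-resilience to Byzantine-resilience. arXiv:2511.10344, 2025.

[15] J. Liu, S. Li, D. Li. Cooperative stochastic multi-agent multi-armed bandits robust to adversarial corruptions. arXiv:2106.04207, 2021.

[16] T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.

[17] H. Qiu, M. Zhang, N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404, 2026.

[18] M. Shi. Communication-corruption coupling and verification in cooperative multi-objective bandits. arXiv:2601.11924, 2026.

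[19] Y. Wang, J. Hu, X. Chen, L. Wang. Distributed bandit learning: near-optimal regret with efficient communication. ICLR, 2020.

[20] J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

[21] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NIPS, 2014.

[22] R. McNaughton. Scheduling with deadlines and loss functions. Management Science, 1959.

## A Concentration Inequalities

**Lemma 4.** *Let $Z_1,\dots,Z_d$ be adapted $[0,1]$-valued random variables, let $m_j$ be the conditional mean of $Z_j$ given the past, and let $x>0$.*

*(a) $\mathbb P(\sum_jZ_j>2\sum_jm_j+x)\le e^{-x}$.*

*(b) (Hoeffding–Azuma [6].) $\mathbb P(\sum_j(Z_j-m_j)\ge x)\le e^{-2x^2/d}$.*

*(c) (Bernstein [4].) If the $Z_j$ are independent with total variance at most $N$, then $\mathbb P(|\sum_j(Z_j-m_j)|>2\sqrt{Nx}+x)\le2e^{-x}$.*

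Part (a) follows from Markov's inequality. Indeed, $e^u\le1+2u$ on $[0,1]$, so $\exp\sum_j(Z_j-2m_j)$ is a supermartingale. When applying it, we reveal a round's rewards and corruptions first, and then the agents' choices one at a time.

## B Notations

| Symbol | Meaning |
|---|---|
| $B$, $b$ | Bit budget, and $1+(B+1)\ln(5VT)/K$ |
| $\alpha$, $\rho$ | Corruption coefficient, and inflation of the uncorrupted regret |
| $n=\alpha s$ | Size of a complete team |
| $J$, $\ell_\tau$ | Number and length of the trials in an epoch of Algorithm 1 |
| $D_\tau$ | Epoch length in Algorithm 2 |
| $L$ | Upper bound on the number of epochs of either algorithm |
| $C(\tau)$ | Total corruption in epoch $\tau$ |

Since $\rho=\lfloor V/n\rfloor\ge1$ in the algorithms,
$$V\le2\rho n\qquad\text{and}\qquad(\rho+1)n\le2V.\tag{1}$$
The regret is zero if all arms are optimal. In the upper bounds we therefore assume that some gap is positive, so that $H\ge1$.

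## C Lower Bound: Proof of Theorem 1

### C.1 Preliminaries: instances and adversary

Fix a number of rounds $t\le T$, and consider only these first $t$ rounds. Let
$$\gamma=\frac1{32\sqrt b},\qquad0<\varepsilon\le\frac\gamma4=\frac1{128\sqrt b},\qquad0\le\Delta_0\le\frac\varepsilon2 .$$

**Instances.** Under $\mathbb P_0$, the rewards are uncorrupted Bernoulli variables with means $(\frac12+\Delta_0,\frac12,\dots,\frac12)$. Under $\mathbb P_i$, for $i\ge2$, the mean of arm $i$ is raised to $\frac12+\varepsilon$ and the following adversary acts.

**Adversary.** For each agent it keeps a likelihood ratio, initially $1$. When the agent observes $x\in\{0,1\}$ on arm $i$, the ratio is multiplied by $1+2\varepsilon(2x-1)$. As soon as the ratio differs from $1$ by at least $\gamma$, it is frozen and the agent is *marked*.

In every later round, if a marked agent's stochastic reward on arm $i$ is $1$, the adversary changes it to $0$ with probability $\varepsilon/(\frac12+\varepsilon)$, using an independent coin. A marked agent thus sees fair coins on arm $i$, and costs the adversary $\varepsilon$ per round in expectation.

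**Reward tables.** The observations can equivalently be generated from independent tables $X_{v,j}\in\{0,1\}^T$. Agent $v$ reads the next entry of $X_{v,j}$ each time it pulls arm $j$. This is valid under $\mathbb P_i$ too, because marking depends only on the entries of $X_{v,i}$ already read. There, the entries of $X_{v,i}$ have mean $\frac12+\varepsilon$ up to and including the one that triggers the mark, and mean $\frac12$ afterwards.

Let $W_v$ consist of the tables and private coins of agent $v$. Let $\Lambda_{v,i}$ be the final likelihood ratio obtained by applying the rule above to the whole table $X_{v,i}$. On the space of tables and coins,
$$\frac{d\mathbb P_i}{d\mathbb P_0}=\prod_v\Lambda_{v,i},\qquad\mathbb E_0\Lambda_{v,i}=1,\qquad|\Lambda_{v,i}-1|\le\gamma+2\varepsilon(1+\gamma)\le2\gamma\le\frac1{16}.\tag{2}$$

### C.2 What the messages reveal

Let $\Pi$ consist of the shared coins and the record of all messages in the first $t$ rounds, including senders and timing. We write $\mathrm I$ for mutual information under $\mathbb P_0$, in nats.

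**Lemma 5.** *Under $\mathbb P_0$, the variables $W_1,\dots,W_V$ are conditionally independent given $\Pi$. Moreover, $\sum_{v,i}\mathrm I(X_{v,i};\Pi)\le bK$.*

*Proof.* Fix the shared coins and a possible record, and replay agent $v$ against that record. Its pulls, observations and messages are then functions of $W_v$. By induction over the speaking turns, the record occurs exactly when every agent's replay speaks and stays silent as the record prescribes. This is a product event in $(W_1,\dots,W_V)$, so conditioning on it preserves independence.

Describe each transmitted bit by its round, its sender, its value, and whether it is the first bit of a pass. Append an end symbol. This is a prefix-free encoding of the record over an alphabet of size $4VT+1$, with expected length at most $B+1$. The record therefore has entropy at most $(B+1)\ln(5VT)\le bK$.

The tables are independent of each other and of the shared coins. Hence $\sum_{v,i}\mathrm I(X_{v,i};\Pi)\le\mathrm I((X_{v,i})_{v,i};\Pi)$, and the latter is at most the entropy of the record. ∎

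### C.3 Hiding the best arm

Let $N_i$ be the total number of pulls of arm $i$ in the first $t$ rounds. Let $M_i$ be the number of agents whose observations of arm $i$ trigger the marking rule in those rounds. Both are defined under $\mathbb P_0$ as well. Fix any positive $n_0\ge\sum_{i\ge2}\mathbb E_0N_i$, and put
$$m=2^{20}\varepsilon^2b\,n_0/K .$$

**Lemma 6.** *If $K\ge128$, some arm $i\ge2$ satisfies $\mathbb P_i(N_i<Vt/2,\ M_i<m)\ge\frac12$.*

*Proof.* **Step 1: the messages hardly change.** Put $a_{v,i}=\mathbb E_0[\Lambda_{v,i}\mid\Pi]-1$. Then $\mathbb E_0a_{v,i}=0$ and $|a_{v,i}|\le1/16$. By (2) and Lemma 5, the law of $\Pi$ under $\mathbb P_i$ has density $\prod_v(1+a_{v,i})$ with respect to its law under $\mathbb P_0$. Since $-\ln(1+a)\le-a+a^2$ for $|a|\le\frac12$,
$$d_i:=\mathrm{KL}(\mathbb P_0^\Pi\,\|\,\mathbb P_i^\Pi)\le\sum_v\mathbb E_0a_{v,i}^2 .$$

The variable $\Lambda_{v,i}$ is a function of $X_{v,i}$ with values in an interval of length $4\gamma$. So $|a_{v,i}|$ is at most $4\gamma$ times the total variation distance between the conditional law of $X_{v,i}$ given $\Pi$ and its unconditional law. Pinsker's inequality gives $\mathbb E_0a_{v,i}^2\le8\gamma^2\,\mathrm I(X_{v,i};\Pi)$. By Lemma 5,
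$$\sum_{i\ge2}d_i\le8\gamma^2bK=K/128 .$$

**Step 2: choose the arm.** Over the $K-1\ge K/2$ arms $i\ge2$, the average of $d_i$ is at most $1/64$. The average of $\mathbb E_0N_i$ is at most $\bar n=2\min\{n_0,Vt\}/K$. Some arm therefore has $64d_i+\mathbb E_0N_i/\bar n\le2$. For this arm, Pinsker's inequality yields
$$\mathrm{TV}(\mathbb P_0^\Pi,\mathbb P_i^\Pi)\le\frac18,\qquad\mathbb E_0N_i\le\frac{4\min\{n_0,Vt\}}K.\tag{3}$$

**Step 3: few agents are marked under $\mathbb P_0$.** Follow an agent's running likelihood ratio for arm $i$ through the rounds. Under $\mathbb P_0$ it is a martingale starting at $1$. It moves only when the agent pulls $i$, and each squared increment is at most $4\varepsilon^2(1+\gamma)^2\le5\varepsilon^2$. A marked agent has squared displacement at least $\gamma^2$. Summing second moments over the agents gives
$$\mathbb E_0M_i\le\frac{5\varepsilon^2}{\gamma^2}\,\mathbb E_0N_i\le\frac{20480\,\varepsilon^2bn_0}K\le\frac m{16}.\tag{4}$$

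**Step 4: transfer to $\mathbb P_i$.** By (2) and Lemma 5, the conditional law of $W_v$ given $\Pi$ under $\mathbb P_i$ has density $\Lambda_{v,i}/(1+a_{v,i})\le2$ with respect to the one under $\mathbb P_0$. Consider any $F=\sum_vf_v(\Pi,W_v)$ with $f_v\ge0$. Then $\mathbb E_i[F\mid\Pi]\le2\,\mathbb E_0[F\mid\Pi]$. For $x>0$, the conditional Markov inequality and (3) give
$$\mathbb P_i(F\ge x)\le\mathbb E_i\min\Big\{1,\frac{2\,\mathbb E_0[F\mid\Pi]}x\Big\}\le\frac18+\frac{2\,\mathbb E_0F}x .$$

Both $N_i$ and $M_i$ have this form. By (3), $\mathbb P_i(N_i\ge Vt/2)\le\frac18+\frac{16}K\le\frac14$. By (4), $\mathbb P_i(M_i\ge m)\le\frac14$. A union bound finishes the proof. ∎

**Lemma 7.** *If $K\ge128$ and $C\ge4\varepsilon t\min\{m,V\}$, then on the instance of Lemma 6 some adversary with budget $C$ forces $R_T\ge\varepsilon Vt/4$ with probability at least $1/4$.*

*Proof.* Under $\mathbb P_i$, let $Z$ count the rewards changed in those of the first $t$ rounds that begin with fewer than $m$ marked agents. Then $\mathbb E_iZ\le\varepsilon t\min\{m,V\}\le C/4$. By Lemma 6 and Markov's inequality, the event $\{N_i<Vt/2,\ M_i<m,\ Z\le C\}$ has probability at least $1/4$. On this event, the total corruption through round $t$ equals $Z$.

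Now stop the adversary after round $t$, or just before it would exceed $C$. This does not alter the first $t$ rounds on that event. Every arm other than $i$ has gap at least $\varepsilon/2$, and those arms receive more than $Vt/2$ pulls. ∎

### C.4 Proof of the theorem

Take $\Delta_0=\Delta$ and $\varepsilon=2\Delta$. The regret hypothesis allows $n_0=\rho K/\Delta^2$, so $m=2^{22}\rho b$.

**(i)** Put $\bar m=\min\{m,V\}$ and $t=\min\{T,\lfloor C/(8\Delta\bar m)\rfloor\}$. The assumption $C\ge8\Delta V$ gives $t\ge1$. By Lemma 7, with probability at least $1/4$,
$$R_T\ge\frac{\Delta Vt}2\ge\min\Big\{\frac{\Delta VT}2,\ \frac{VC}{32\bar m}\Big\}.$$
Since $\bar m\le2^{22}\rho b$, the claim follows.

**(ii)** The claim is immediate if $2^{22}\rho b\ge V$, so assume otherwise. Take $\Delta=1/(256\sqrt b)$, $t=T$ and $C=2^{25}\Delta T\rho b$. Lemma 7 and the assumed guarantee give
$$\Delta VT/8\le\rho K/\Delta+\alpha C .$$
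Here $\rho K/\Delta=2^{16}\Delta\rho bK\le\Delta VT/64$, because $K\le T$. Thus $\alpha C\ge\Delta VT/16$, which is $\alpha\rho b\ge2^{-29}V$. ∎

## D Proof of Lemma 2

Fix an arm $i$ and a trial of a completed epoch $\tau$, and condition on the history before the trial. Let $C^\circ$ be the total corruption during the trial, and put $N=n\ell_\tau p_i$. Write $q^v$ for the distribution used by agent $v$. Summing over the trial's rounds and the members of the audited team, define
$$S^0=\sum r^S_{v,i}(t)\,\mathbb 1\{i_v(t)=i\},\qquad X=\sum c_v(t)\,\mathbb 1\{i_v(t)=i\},\qquad Y=\sum c_v(t)\,q^v(i).$$
Rounding changes the total by at most $n/V\le1$, so $|S_i-S^0|\le X+1$. Each of the following three statements fails with probability at most $1/36$.

**(a) $|S^0-N\mu_i|\le6\sqrt N$.** For a fixed shift and team, $S^0$ is a sum of independent terms. By Lemma 1, it has mean $N\mu_i$ and variance at most $N$. Apply Chebyshev's inequality, noting that the audited team is independent of the trial.

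**(b) $X\le2Y+4$.** Apply Lemma 4(a) to each fixed team, and use the same independence.

**(c) $Y\le36\hat\alpha p_iC^\circ/\rho$.** For an adaptive adversary, condition on the entire trial before the audit. Since $q^v(i)\le\alpha p_i$, the mean of $Y$ over the audited team is at most $\alpha p_iC^\circ/\rho$. For an oblivious adversary, condition instead on the reward arrays. The shift is still uniform, so $q^v(i)$ averages to $p_i$ and the mean of $Y$ is at most $p_iC^\circ/\rho$. In both cases apply Markov's inequality.

When all three hold, (1) gives
$$\Big|\frac{S_i}N-\mu_i\Big|\le\frac6{\sqrt N}+\frac5N+\frac{144\hat\alpha C^\circ}{V\ell_\tau}.$$
Clipping cannot increase the error, and it makes the error at most $1$. We may therefore replace the first two terms by $11/\sqrt N$, whether or not $N\ge1$. Lemma 1 gives $N\ge256^2/(2w_i(\tau)^2)$, so $11/\sqrt N\le w_i(\tau)/16$. Thus, with conditional probability at least $11/12$, the trial estimate has error at most
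$$\frac{w_i(\tau)}{16}+\frac{144\hat\alpha C^\circ}{V\ell_\tau}.\tag{5}$$

By Lemma 4(b), fewer than $J/4$ trials of the epoch violate (5), except with probability $e^{-J/18}\le\delta/(2KL)$. Also, fewer than $J/4$ trials have $C^\circ>4C(\tau)/J$. More than half of the estimates therefore lie within $w_i(\tau)/16+\kappa_\tau$ of $\mu_i$, and so does their median. A union bound over arms and epochs completes the proof. ∎

## E Algorithm Properties: Proofs of Lemmas 1 and 3

**Proof of Lemma 1.** The intervals $I_i$ and the $\alpha$ cells of length $1/\alpha$ each partition $[0,1)$. This gives the first three claims. Their common refinement has at most $K+\alpha-1\le2K$ pieces, which bounds the supports. Finally, $\sum_i\beta_\tau^2/w_i(\tau)^2=1$ in every epoch. The integers in step 1 thus sum to a number in $[Q,Q+K]\subseteq[Q,2Q]$, which gives the bounds on $p_i$. ∎

**Proof of Lemma 3.** We use induction on $\tau$.

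*First epoch.* We have $w_i(1)=\beta_1\sqrt K\ge\max\{1,\theta_1\}$, which gives the lower bound. If $z\ge K/4$, then $w_i(1)\le2\theta_1$. Otherwise $H\ge K/2$, so $2\beta_1^2H\ge\beta_1^2K\ge\beta_1\sqrt K$, and hence $w_i(1)\le y_1$.

*Induction step.* Unprimed quantities refer to epoch $\tau$ and primed ones to epoch $\tau+1$. Put $e_i=\mu_i-\hat\mu_i$, $u=y/16+\kappa$ and $x=\nu-\mu^*$. The event $\mathcal E$, the induction hypothesis and $\theta\le2\theta'$ give
$$w_i'=x+\Delta_i+e_i,\qquad|e_i|\le\frac{\Delta_i+\theta'}4+u.\tag{6}$$
Note also that $y'=2u+g'$.

Since $\sum_i\beta'^2/w_i'^2=1$, one of the $z$ optimal arms has $w_i'\ge\beta'\sqrt z=\theta'$. Applying (6) to that arm gives $x\ge\frac34\theta'-u$. Applying it to an arbitrary arm now gives
$$w_i'\ge\tfrac12(\Delta_i+\theta')-2u,$$
which proves the lower bound.

For the upper bound put $\xi=x-\theta'/4-u$, so that $w_i'\ge\xi+\frac34\Delta_i$. We claim that $\xi\le\theta'+g'$, and we may assume $\xi>\theta'$. Since $(\xi+\frac34\Delta_i)^2\ge\xi\Delta_i$,
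$$1=\sum_i\frac{\beta'^2}{w_i'^2}\le\frac{\theta'^2}{\xi^2}+\frac{\beta'^2H}\xi\le\frac{\theta'+\beta'^2H}\xi .$$
We also have $1\le K\beta'^2/\xi^2$. Together these prove the claim. Substituting in (6),
$$w_i'\le\tfrac32\theta'+\tfrac54\Delta_i+g'+2u\le2(\Delta_i+\theta')+y'.\qquad∎$$

## F Regret and Communication: Proofs of Theorems 2 and 3

### F.1 Communication analysis

**Algorithm 1.** There are at most $JL$ trials. By Lemma 1, an audit transmits at most $2sK$ numbers of $O(\log(VT))$ bits each. The shift and the team index take $O(\log(2V))$ bits. This proves the stated bound.

With point-to-point messages, the reports go to the leader, who sends each agent its distribution before every trial. The probabilities are fractions with a common denominator at most $2Q$. This takes $O(\rho sK\log(KVT))$ bits per trial.

**Algorithm 2.** In a completed epoch, the scores lie on a known grid of $O(T)$ points. Each pass tests one threshold of a binary search. The leader sends a bit to keep the exchange open. The first audited agent with a score at or above the threshold, if there is one, then sends a further bit.

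After $O(\log T)$ passes the maximum is known, and its first holder names the arm. An epoch thus costs $O(\log(KVT))$ bits. With point-to-point messages, each audited agent sends its best score and arm to the leader, who forwards the winner to everyone. This costs $O(V\log(KVT))$ bits per epoch.

### F.2 Regret of Algorithm 1

Work on $\mathcal E$, and fix an epoch. Arms with $\Delta_i\le4y$ contribute at most $4y$ to $\sum_i\beta^2\Delta_i/w_i^2$. By Lemma 3, every other arm has $w_i\ge\Delta_i/4$. Its term is therefore at most both $16\beta^2/\Delta_i$ and $4\beta^2/w_i$. Cauchy–Schwarz gives $\sum_i\beta/w_i\le\sqrt K$. With Lemma 1, we obtain
$$\sum_ip_i\Delta_i\le4y_\tau+16g_\tau+\frac1{VT}.$$

Let $\widetilde R$ be the sum, over all pulls, of the conditional mean of the gap. In each round, a complete team contributes $n\sum_ip_i\Delta_i$, and the incomplete team contributes no more. By (1),
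$$\widetilde R\le2+2VJ\sum_\tau\ell_\tau(4y_\tau+16g_\tau).$$

The recursion for $y_\tau$ reads
$$\ell_{\tau+1}y_{\tau+1}=\tfrac14\ell_\tau y_\tau+4\ell_\tau\kappa_\tau+\ell_{\tau+1}g_{\tau+1}.$$
Summing gives $\sum\ell_\tau y_\tau\le3\sum\ell_\tau g_\tau+6\sum\ell_\tau\kappa_\tau$. Since $VJ\sum\ell_\tau\kappa_\tau\le576\hat\alpha C$,
$$\widetilde R=O\Big(1+\hat\alpha C+VJ\sum_\tau\ell_\tau g_\tau\Big).$$
By Lemma 4(a), $R_T\le2\widetilde R+\ln(2/\delta)\le2\widetilde R+J$, except with probability $\delta/2$.

Using $g_\tau\le\beta_\tau^2H$ and (1), each term $VJ\ell_\tau g_\tau$ is at most $2^{17}\rho JH$. There are at most $L$ epochs, which gives the gap-dependent bound.

Using $g_\tau\le\beta_\tau\sqrt K$, each term is $O(\sqrt{\rho JKV\cdot J\ell_\tau})$. These bounds grow geometrically. If $T\ge J$, the last epoch has $J\ell_\tau\le T+J\le2T$, so their sum is $O(\sqrt{\rho JKVT})$, which also absorbs the additive $J$. If $T<J$, then $R_T\le VT\le\sqrt{JKVT}$ directly. This proves Theorem 2. ∎

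### F.3 Regret of Algorithm 2

Number the teams $1,\dots,\rho+1$, where the last is incomplete and possibly empty. Let $C_j(\tau)$ be the corruption on team $j$ in epoch $\tau$, and put $\kappa_j(\tau)=2C_j(\tau)/D_\tau$.

**Step 1: concentration.** Condition on the start of a completed epoch. Agent $v$ in team $j$ probes its arm $i$ an expected $N=\lambda/w_{v,i}^2$ times. Put $x=2^{-14}\lambda$. Apply Lemma 4(c) to the stochastic rewards of the probes, and Lemma 4(a) to their corruptions. Except with probability $3e^{-x}$,
$$|\hat\mu_{v,i}-\mu_i|\le2\sqrt{x/N}+2x/N+\kappa_j\le w_{v,i}/32+\kappa_j.\tag{7}$$
There are at most $VKT$ triples $(v,i,\tau)$. So (7) holds for all of them with probability at least $1-1/(VT)$. The complementary event contributes at most $1$ to the expected regret.

**Step 2: widths track gaps.** Let $A$ be the team audited after epoch $\tau$. Define $y_j(1)=0$ and
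$$y_j(\tau+1)=\frac{y_j(\tau)+y_A(\tau)}{16}+2\kappa_A(\tau)+\kappa_j(\tau).$$
Assume (7). We show by induction that, in epoch $\tau$, for every agent $v$ in team $j$ and every arm $i$ it owns,
$$|w_{v,i}-\Delta_i|\le\Delta_i/2+\epsilon_\tau+y_j(\tau),\qquad\Delta_{\rm incumbent}\le\epsilon_\tau+y_j(\tau).\tag{8}$$
This is clear for $\tau=1$. For the induction step, drop the epoch index and use primes for epoch $\tau+1$.

By (7), the score of each arm $i$ in team $A$ is at most $\mu_i+\kappa_A$. That team owns an optimal arm, whose width is at most $\epsilon+y_A$. The score of that arm is therefore at least $\mu^*-3\epsilon/32-y_A/16-\kappa_A$. Consequently,
$$|\nu-\mu^*|\le3\epsilon/32+y_A/16+\kappa_A,$$
and the new incumbent has gap at most $3\epsilon/32+y_A/16+2\kappa_A\le\epsilon'+y_j'$. Furthermore,
$$|\nu-\hat\mu_{v,i}-\Delta_i|\le|\nu-\mu^*|+\frac{\frac32\Delta_i+\epsilon+y_j}{32}+\kappa_j\le\frac{\Delta_i}2+\epsilon'+y_j' .$$
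Replacing $\nu-\hat\mu_{v,i}$ by its maximum with $\epsilon'$ preserves both sides of this bound. This proves (8).

**Step 3: regret per round.** Put $d_\tau=\max\{\Delta_{\min},\epsilon_\tau\}$. First consider an arm with $0<\Delta_i\le4(\epsilon_\tau+y_j)$. By (8), this case includes the incumbent if it is suboptimal. If $y_j\ge\epsilon_\tau$, then $\Delta_i\le8y_j$. Otherwise $\Delta_i$ and $d_\tau$ are both at most $8\epsilon_\tau$, so $\Delta_i\le64\epsilon_\tau^2/d_\tau$.

Every other suboptimal arm owned by $v$ has $\Delta_i\ge d_\tau$ and, by (8), $w_{v,i}\ge\Delta_i/4$. Probing it costs at most $16\epsilon_\tau^2/(kd_\tau)$ in expectation. The agent's conditional mean regret per round is thus at most $8y_j(\tau)+80\epsilon_\tau^2/d_\tau$. With $Y_\tau=\sum_jy_j(\tau)$,
$$\mathbb E[R_T]\le1+8\alpha\sum_\tau D_\tau\,\mathbb E[Y_\tau]+80V\lambda k\sum_\tau\frac1{d_\tau}.\tag{9}$$

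**Step 4: sum over epochs.** The team $A$ is uniform on $[\rho]$ given the epoch and its past. Since $(\rho+1)/\rho\le2$,
$$\mathbb E[Y_{\tau+1}]\le\frac3{16}\,\mathbb E[Y_\tau]+\frac{10\,\mathbb E[C(\tau)]}{D_\tau}.$$
Multiplying by $D_{\tau+1}=4D_\tau$ and summing gives $\sum_\tau D_\tau\,\mathbb E[Y_\tau]\le160\,\mathbb E[C]$.

By (1) and $k\le2K/\alpha$, we have $Vk\le4\rho K$. The last term of (9) is therefore $O(\rho\lambda KL/\Delta_{\min})$.

If at least two epochs begin, the last one has $D_\tau\le4T$. Then $\sum_\tau1/d_\tau\le\sum_\tau1/\epsilon_\tau=O(\sqrt{T/(\lambda k)})$, and the same term is $O(V\sqrt{\lambda kT})=O(\sqrt{\rho\lambda KVT})$. If only one epoch begins, then $T\le\lambda k$ and $R_T\le VT\le V\sqrt{\lambda kT}$. This proves Theorem 3. ∎

### F.4 Proof of Corollary 4

Set $\delta=1/(VT)$. Let $s\le V$ be the largest positive integer for which the communication bound of Theorem 2 is at most $B$. If there is none, take $s=1$ and use Algorithm 2. In either case,
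$$s=\widetilde\Omega(\min\{V,\,1+B/K\}).$$
For every integer $a$ with $1\le a\le V/s$, running the algorithm with $a$ in the role of $\alpha$ gives
$$\mathbb E[R_T]=O(a\,\mathbb E[C])+\widetilde O\Big(\min\Big\{\frac V{as}\cdot\frac K{\Delta_{\min}},\ V\sqrt{\frac{KT}{as}}\Big\}\Big).\tag{10}$$
Choose $a=\lfloor\min\{\alpha,V/s\}\rfloor$. Then $V/(as)\le2\max\{1,V/(\alpha s)\}=\widetilde O(\rho)$, as required. ∎

## G Discussion: Proofs of Theorems 5 and 6

### G.1 Proof of Theorem 5

**Upper bound.** Let $a^*=(V^2KT/(sC^2))^{1/3}$, with $a^*=\infty$ if $C=0$. This value balances $aC$ and $V\sqrt{KT/(as)}$. Apply (10) with $a^*$ clipped to $[1,V/s]$ and rounded down. There are three cases.

- If $a^*<1$, the regret is $\widetilde O(C)$.
- If $a^*>V/s$, it is $\widetilde O(\sqrt{KVT})$.
- Otherwise it is $\widetilde O((KV^2TC/s)^{1/3})$.

Now substitute the bound on $s$. When $1+B/K>V$, use also $(KVTC)^{1/3}\le\sqrt{KVT}+C$.

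**Lower bound.** We prove each term separately.

With $N\ge K$ pulls, every single-agent algorithm has expected regret $\Omega(\sqrt{KN})$ on some Bernoulli instance [2, proof of Theorem 5.1]. A single learner can simulate all the agents with $N=VT$ pulls. This gives the first term.

For the second term, let one arm pay $C/(VT)$ deterministically and let the others pay $0$. The adversary replaces every reward by $0$, at total cost $C$. On all-zero observations, some arm receives at most $VT/K$ pulls in expectation. Making it the paying arm gives regret at least $C/2$.

The quantity $(KV^2TC/b)^{1/3}$ is at most $C$ unless $0<C<V\sqrt{KT/b}$. In that case, use Appendix C with
$$\Delta_0=0,\qquad t=T,\qquad n_0=VT,\qquad\varepsilon=\Big(\frac{CK}{2^{22}bVT^2}\Big)^{1/3}.$$
Since $T\ge K$, we have $\varepsilon^3\le2^{-22}b^{-3/2}$, so $\varepsilon\le1/(128\sqrt b)$. Also $4\varepsilon Tm=C$. Lemma 7 gives
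$$\mathbb E[R_T]\ge\varepsilon VT/16=\Omega\big((KV^2TC/b)^{1/3}\big).\qquad∎$$

### G.2 Proof of Theorem 6

Use Lemma 6 with $\Delta_0=0$, $t=T$, $n_0=VT$ and $\varepsilon=2^{-11}\sqrt{K/(bT)}$. Then $\varepsilon\le1/(128\sqrt b)$ and $m=V/4$. Let the adversary of Appendix C.1 run without a budget.

Given the past, every arm has mean $\frac12$ for a marked agent. For an unmarked agent, arm $i$ has mean $\frac12+\varepsilon$ and the others have mean $\frac12$. The regret against arm $i$ is therefore $\varepsilon$ times the expected number of pulls of other arms by unmarked agents.

This number of pulls is nonnegative and at least $VT-N_i-M_iT$. By Lemma 6, it exceeds $VT/4$ with probability at least $1/2$. Hence
$$\overline R_T\ge\frac{\varepsilon VT}8=2^{-14}V\sqrt{KT/b}.\qquad∎$$
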